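# A Sharp Perimeter Law for Multi-Target Curvature-Constrained Vector Fields With Finitely Many Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—A curvature-constrained vector field guides a nonholonomic robot to a target circle along curves that respect its minimum turning radius $\rho$. Existing designs carry one target, and a mission with several targets switches between fields. We ask how many targets a single continuous planar field with finitely many singular points can carry. The answer depends on the perimeter of the workspace, not on its area. First, we prove that any $n$ singular points of nonzero index have a convex hull of perimeter at least $4\rho(n-1)$. The bound is sharp for every $n$. Second, we prove a converse for widely separated targets. If every subset of the circle centers satisfies the inequality with $4+\epsilon$ in place of $4$, and the centers are farther apart than a constant independent of their number, then copies of the finite-time field of Xiao et al. can be joined into one field. Its curvature is continuous and within the bound, and almost every integral curve reaches a target circle in finite time. Third, for circles of any fixed radius greater than $2\rho$, the capacity of a convex workspace of fixed shape and perimeter $L$ is asymptotic to $L/(4\rho)$ as $L\to\infty$.

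## I. Introduction

Many robotic tasks offer several equally acceptable destinations. An aircraft may enter any of several holding patterns, and a ground vehicle may return to any of several depots. A vector field (VF) is an attractive plan for such a task, because it assigns a heading to each position and needs no memory of which destination was chosen. The plan is executable only if its integral curves respect the robot's *curvature constraint*.

For one destination, this design problem has good solutions. Guiding vector fields attract a robot to a prescribed path [3]. Qiao et al. [2] blended source, vortex and sink flows to obtain a limit cycle with bounded curvature. Xiao et al. [1] introduced the finite-time curvature-constrained vector field (FT-C2VF), whose integral curves reach the circle in finite time with continuous curvature. Other recent work treats turn-rate-limited path following [4], multi-robot collision avoidance under curvature constraints [5], and curvature reduction in cell-based feedback plans [6].

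The seven-waypoint experiment in [1] handles its targets one at a time, and each copy of the FT-C2VF fills the whole plane. It is natural to ask whether several copies can coexist in one field. Composite fields [7] combine behaviors without a curvature guarantee, and lifted fields [8] require an additional state. To our knowledge, neither a sharp limit on the number of targets nor a curvature-constrained construction attaining it is available.

The closest mathematical results concern unit fields in micromagnetics and liquid crystals. The curvature of a unit field equals its curl, which becomes a divergence, up to sign, after a quarter turn. Jabin, Otto and Perthame [9] showed that entire zero-energy states, which correspond to zero curvature, have at most one vortex. Golovaty et al. [10, Thm. 4.1] showed that square-integrable divergence excludes point defects of degree other than $0$ and $1$. These results do not determine how many defects a positive curvature bound permits.

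The question presents two challenges. The first is that curvature controls the rotation of the field only along its own direction. Across that direction, the derivative of the FT-C2VF is unbounded. Singular points therefore cannot be counted by integrating a gradient bound around them. The second is that joining fields can create unwanted attracting cycles, which must be removed within the curvature bound.

The contributions of this article are as follows.

First, we prove a sharp perimeter inequality for the singular points of nonzero index of any curvature-constrained field with a finite singular set (Theorem 1). The proof applies the classical tangency count of Poincaré and Bendixson to chains of turning circles.

Second, for widely separated targets, we show that this inequality is the only obstruction, up to an arbitrarily small loss in its constant (Theorem 2). The construction uses continuous max-flow min-cut duality [11], a slowly modulated periodic profile in the manner of [14], and the rotated vector fields of Duff and Perko [12], [13].

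Third, we determine the asymptotic capacity of convex workspaces and the critical spacing of large square grids of targets (Theorem 3 and Corollary 2).

Section II formulates the problem. Sections III and IV give the obstruction and the construction, Section V derives the capacity, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* We write $d(\theta)=[\cos\theta,\sin\theta]^\top$ and $n(\theta)=Ed(\theta)$, where $E$ is the counterclockwise quarter turn. The orientation of $v\ne0$ is $\angle v\in\mathbb S^1=\mathbb R/2\pi\mathbb Z$. The closed disc with center $p$ and radius $R$ is $B(p,R)$. The cardinality of $S$ is $|S|$, and $\operatorname{per}(S)$ is the perimeter of its convex hull, with a segment counted twice. We fix a smooth function $b$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and decreases strictly in between. Absolute constants are denoted by $C$.

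*Basic concepts:* The index $\operatorname{ind}(p)$ of an isolated singular point is the number of turns of the field along a small counterclockwise circle around $p$. Along a closed curve $c$ that avoids the singular points, the field makes $\sum_p\operatorname{ind}(p)\operatorname{wind}(c,p)$ turns, where $\operatorname{wind}$ is the winding number. The indices inside a simple closed integral curve sum to one. We use Poincaré–Bendixson theory as presented in [15, Ch. 7].

## II. Problem Formulation

### A. Curvature-Constrained Vector Fields

The robot obeys $\dot\xi=v\,d(\theta)$ and $\dot\theta=\omega$, with $v\ge0$, $|\omega|\le\bar\kappa v$ and $\rho=1/\bar\kappa$. For a field $\chi$ with orientation $\vartheta=\angle\chi$, the curvature and the orthogonal curvature of [1] are

$$
\kappa_\chi=d(\vartheta)^\top\nabla\vartheta=\operatorname{curl}\frac{\chi}{\|\chi\|},\qquad \kappa_\perp=n(\vartheta)^\top\nabla\vartheta. \tag{1}
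$$

**Definition 1 (C2VF).** A continuous field $\chi:\mathbb R^2\to\mathbb R^2$ is a *curvature-constrained vector field* (C2VF) if the following conditions hold.

1. Its singular set $\mathcal W=\{\chi=0\}$ is finite.
2. It is $C^1$ outside $\mathcal W\cup\mathcal M$, where $\mathcal M$ is a finite, possibly empty, union of circles that avoid $\mathcal W$ and are everywhere tangent to $\chi$.
3. $|\kappa_\chi|\le\bar\kappa$ outside $\mathcal W\cup\mathcal M$.

The set $\mathcal M$ accommodates the loss of smoothness that finite-time convergence requires. Switched fields, lifted fields and fields that vanish along curves lie outside this definition.

### B. The Single-Target Field

Fix $r>2\rho$, and choose $\gamma\in(0,1)$ with $r\ge2(1+\gamma)\rho$. With $\eta=\|\xi\|/r$, the FT-C2VF is

$$
\chi_0(\xi)=2\psi_\tau E\xi+2\psi_\nu\xi,
$$

$$
\psi_\tau=1-\bigl(1-\min\{\eta,\eta^{-1}\}\bigr)^{1+\gamma},\qquad \psi_\nu=\operatorname{sgn}(1-\eta)\sqrt{1-\psi_\tau^2}.
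$$

We use two facts from [1, Sec. III].

- The curvature of $\chi_0$ is continuous and decreasing in $\eta$. It lies in $(0,\bar\kappa)$ and equals $1/r$ at $\eta=1$.
- The forward trajectory from each $\xi\ne0$ is unique, reaches the circle $\|\xi\|=r$ in finite time, and then follows it counterclockwise.

### C. The Multi-Target Problem

A target configuration $(\xi_d,\theta_d)$ lies on the counterclockwise circle of radius $r$ centered at $\xi_d+r\,n(\theta_d)$. A collection of targets is thus described by a finite set $\mathcal P$ of centers. We assume that the discs $B(p,r)$, $p\in\mathcal P$, are disjoint.

**Problem 1.** Find a C2VF for which each circle $\partial B(p,r)$, $p\in\mathcal P$, is a counterclockwise integral curve, and the forward trajectory from almost every point reaches one of these circles in finite time and remains on it.

We say that such a field *serves* $\mathcal P$.

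## III. Perimeter Law for Singular Points

Call a closed curve a *test curve* if it avoids $\mathcal W$ and consists of finitely many circular arcs of radius less than $\rho$, each run counterclockwise about its own center and nowhere tangent to $\mathcal M$. Carry the tangent line along the curve. At each corner, pivot it counterclockwise, by an angle in $[0,\pi)$, onto the next tangent line. Let $T(c)$ be the total angle through which the line turns.

**Lemma 1.** For every C2VF and every test curve $c$,

$$
\sum_{p\in\mathcal W}\operatorname{ind}(p)\operatorname{wind}(c,p)\le\frac{T(c)}{2\pi}. \tag{2}
$$

*Proof:* See Appendix A-1. ∎

The first assertion below is the analogue of [10, Thm. 4.1] in our setting. Lemma 1 gives it a short proof.

**Proposition 1.** Every singular point of a C2VF has index $0$ or $1$. Two singular points of index $1$ are at least $2\rho$ apart.

*Proof:* A small circle around $p$ gives $\operatorname{ind}(p)\le1$. Next, place $p$ in the gap between three small, equal, mutually tangent circles. The clockwise boundary of the gap is a test curve made of three arcs of angle $\pi/3$. Its corners are cusps and need no pivot. Hence $-\operatorname{ind}(p)\le1/2$, and all indices are nonnegative.

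Finally, two points closer than $2\rho$ lie inside a test circle. By (2), they cannot both have index $1$. ∎

In particular, a C2VF has no saddle points to cancel the index contributed by its targets. Proposition 1 alone would still permit a number of singular points proportional to the area. The actual restriction is much stronger.

**Theorem 1 (Perimeter law).** Every nonempty set $S$ of index-one singular points of a C2VF satisfies

$$
\operatorname{per}(S)\ge4\rho\,(|S|-1). \tag{3}
$$

The bound is sharp for every cardinality: for each $n$ and each $h>2\rho$, some C2VF has $n$ collinear index-one singular points with spacing $h$.

*Proof:* See Appendix A-2. ∎

**Corollary 1.** If a C2VF has $N$ simple closed integral curves with disjoint interiors in a compact convex set $\mathcal K$, then

$$
N\le1+\frac{\operatorname{per}(\mathcal K)}{4\rho}. \tag{4}
$$

In particular, if a C2VF serves $\mathcal P$, then $\operatorname{per}(S)+2\pi r\ge4\rho(|S|-1)$ for every nonempty $S\subseteq\mathcal P$.

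*Proof:* Each curve encloses a point of index one. Apply (3) and the monotonicity of perimeter on convex sets. For the last statement, take $\mathcal K=\operatorname{conv}S+B(0,r)$. ∎

**Remark 1.** The constant $4\rho$ has a simple meaning. If $\vartheta$ depends only on the first coordinate, then $\kappa_\chi=(\sin\vartheta)'$. During a full turn, $\sin\vartheta$ has total variation at least $4$, so the turn occupies a strip of width at least $4\rho$. Informally, each additional target needs such a strip leading out of the workspace. ◀

**Example 1.** The vehicle in [1] has $\rho=1.3$ m and uses $r=5.2$ m. A square of side $1$ km has room for $96^2=9216$ disjoint target circles. By (4), one C2VF can serve at most $770$ of them. ◀

## IV. Design of a Multi-Target Field and Convergence Results

Call a finite nonempty set $\mathcal P$ *$(\epsilon,D)$-admissible* if its points are at least $D$ apart and

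$$
\operatorname{per}(S)\ge(4+\epsilon)\rho\,(|S|-1)\quad\text{for all nonempty }S\subseteq\mathcal P. \tag{5}
$$

The design has three steps. The first converts (5) into a phase that winds once around each center and whose gradient varies slowly.

**Lemma 2.** Let $\rho=1$, $\epsilon\in(0,1]$ and $k_0=2\pi/(4+\epsilon/4)$. For every sufficiently large $R$, there is a $D$ with the following property. For each $(\epsilon,D)$-admissible set $\mathcal P$ of $N\ge2$ points, there is a smooth $\phi:\mathbb R^2\setminus\mathcal P\to\mathbb S^1$ such that:

1. $\phi=\angle(\xi-p)+\pi$ on $B(p,2R)\setminus\{p\}$ for each $p\in\mathcal P$.
2. $\phi=N\angle\xi$ for $\|\xi\|\ge R_\infty$, for some $R_\infty$ depending on $\mathcal P$.
3. $\|\nabla\phi\|\le k_0$ and $\|\nabla^2\phi\|\le C/R$ outside the discs $B(p,R)$.

*Proof:* See Appendix B-1. ∎

The field $d(\phi)$ may violate the curvature bound, since $k_0$ is close to $\pi/2$. The second step redistributes the rotation within each period, so that the field turns fastest where it is perpendicular to $\nabla\phi$. This works for all phase shifts at once.

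**Proposition 2.** In the setting of Lemma 2, with $R$ sufficiently large in terms of $\epsilon$, there are unit fields $X_\lambda$ on $\mathbb R^2\setminus\mathcal P$, smooth jointly in $\xi$ and $\lambda\in\mathbb R$, with the following properties.

1. $\partial_\lambda\angle X_\lambda>0$ and $X_{\lambda+\pi}=-X_\lambda$.
2. $\angle X_\lambda=\phi+\lambda$ on the punctured discs $B(p,2R)\setminus\{p\}$ and for $\|\xi\|\ge R_\infty$.
3. For some $\kappa_1<1$ and all $\lambda$, $|\kappa_{X_\lambda}|\le\kappa_1$ outside the discs $B(p,R)$.

*Proof:* See Appendix B-2. ∎

A member of this family may have unwanted limit cycles. However, the absence of saddles forces the punctured interior of each cycle to be filled by closed orbits of members of the family. Away from the centers, these orbits already satisfy the curvature bound. The third step tilts their tangents slightly inward and then inserts $\chi_0$.

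**Theorem 2 (Multi-target finite-time field).** Fix $r>2\rho$ and $\epsilon>0$. For every sufficiently large $R$, there is a $D$, independent of the number of targets, such that each $(\epsilon,D)$-admissible set $\mathcal P$ is served by a C2VF $\chi$ with the following properties.

1. Its singular set is $\mathcal P$, and $\chi(\xi)=\chi_0(\xi-p)$ on $B(p,R)$ for each $p\in\mathcal P$.
2. Its curvature is continuous on $\mathbb R^2\setminus\mathcal P$ and satisfies $|\kappa_\chi|<\bar\kappa$.
3. Every initial point outside $\mathcal P$ and at most $2|\mathcal P|-1$ exceptional integral curves reaches a target circle in finite time.

*Proof:* See Appendix B-3. ∎

**Remark 2.** Under the conditions of Theorem 2, a robot at any $\xi\notin\mathcal P$ can align with $\chi$ within a distance $2\pi\rho$. Since $D>4\rho$, one of its two closed turning discs misses $\mathcal P$. Around that disc, the heading makes one turn and the field makes none, so the heading error vanishes somewhere. The robot can then follow the integral curve with $\omega=v\kappa_\chi$. This maneuver has one jump in curvature. ◀

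## V. Workspace Capacity and Method Comparison

### A. Convex Workspaces and Grids

Let $N(\mathcal K)$ be the largest number of target circles of radius $r$ in $\mathcal K$ that one C2VF can serve.

**Theorem 3 (Capacity).** For fixed $r>2\rho$ and every compact convex set $\mathcal K$ with nonempty interior,

$$
\lim_{t\to\infty}\frac{N(t\mathcal K)}{\operatorname{per}(t\mathcal K)}=\frac1{4\rho}.
$$

*Proof:* See Appendix C-1. ∎

The limit depends neither on the shape of the workspace nor on the target radius. For evenly distributed targets, the spacing must grow with the size of the layout.

**Corollary 2.** Fix $r>2\rho$ and $c>0$, and consider an $n\times n$ square grid of centers with spacing $cn\rho$. Put

$$
c_*=\frac4{2+\sqrt\pi}\approx1.06.
$$

For all sufficiently large $n$, the grid can be served by a C2VF if $c>c_*$, and cannot be served if $c<c_*$.

*Proof:* See Appendix C-2. ∎

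### B. Comparison With a Full Gradient Bound

The co-design in [2, eq. (24)] requires $\|\nabla\vartheta\|=(\kappa_\chi^2+\kappa_\perp^2)^{1/2}\le\bar\kappa$ at distances of at least $\rho$ from the singular point. Suppose that this is imposed on a field whose singular set $\mathcal P$ consists of index-one points. Integration along the boundary of $\operatorname{conv}\mathcal P+B(0,\rho)$ gives

$$
\operatorname{per}(\mathcal P)\ge2\pi\rho\,(|\mathcal P|-1).
$$

The FT-C2VF leaves $\kappa_\perp$ unconstrained. Theorem 3 shows that this freedom lowers the asymptotic perimeter per target from at least $2\pi\rho$ to exactly $4\rho$.

## VI. Conclusion and Future Work

A curvature-constrained field with finitely many singular points needs $4\rho$ of workspace perimeter for each target after the first. For widely separated targets, slightly more than this for every subset suffices to join copies of the FT-C2VF with almost global finite-time convergence.

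Three questions remain open. 1) The separation $D$ produced by the proof is large, and we have not characterized closely spaced layouts. 2) Each basin of attraction contains $B(p,R)\setminus\{p\}$, but the construction does not otherwise prescribe the basins, and some may be bounded. 3) We have not designed a continuous tracking law for the multi-target field to replace the maneuver in Remark 2.

## Appendix A: Proofs for Section III

Throughout the appendices, lengths are scaled so that $\rho=\bar\kappa=1$.

### 1. Proof of Lemma 1

Parametrize the motion of the line by arc length on the arcs and by the pivot angle at the corners. Let $e$ be a continuous lift of the angle of the line minus $\angle\chi$.

During a pivot, $e'=1$. Suppose that $e\in\pi\mathbb Z$ at a point of an arc of radius $a$. The arc is tangent to $\chi$ there, so the point is not in $\mathcal M$. By (1),

$$
e'=1/a\mp\kappa_\chi>0.
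$$

The same statements hold for one-sided derivatives at junctions. Thus $e$ never crosses a multiple of $\pi$ downward.

If $e$ decreased over one circuit, repeating the circuit would force such a crossing. Its increment, $T(c)-2\pi\sum_p\operatorname{ind}(p)\operatorname{wind}(c,p)$, is therefore nonnegative. ∎

### 2. Proof of Theorem 1

Assume $|S|\ge2$. Choose a smooth strictly convex body $\mathcal K$ containing $S$ in its interior, with perimeter $L$ arbitrarily close to $\operatorname{per}(S)$. Proposition 1 gives $L>4$.

*1) A test curve that makes $j$ laps.* Fix an integer $j\ge1$. Put $m=\lfloor jL/2\rfloor+1$ and $h=jL/m<2$. Travel $j$ times counterclockwise around $\partial\mathcal K$, marking points $c_k$, indexed modulo $m$, at arc-length intervals $h$.

Lift the direction $\delta_k$ of the chord $c_kc_{k+1}$ so that it lies between the lifted tangent angles at its endpoints. Since $2h<L$, three consecutive marks form a counterclockwise triangle. Hence $0<\delta_k-\delta_{k-1}<\pi$, and these increments sum to $2\pi j$.

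Choose $a\in(h/2,1)$ so that no circle $\partial B(c_k,a)$ meets $\mathcal W$ or is tangent to $\mathcal M$. This excludes only finitely many values. Write $\|c_{k+1}-c_k\|=2a\cos\beta_k$ with $0<\beta_k<\pi/2$. Consecutive circles meet, on the right of the chord, at

$$
q_k=c_k+a\,d(\delta_k-\beta_k)=c_{k+1}+a\,d(\delta_k-\pi+\beta_k).
$$

Let $c$ follow the $k$th circle counterclockwise from $q_{k-1}$ to $q_k$. This arc has angle $\delta_k-\delta_{k-1}+\pi-\beta_{k-1}-\beta_k\in(0,2\pi)$, and the pivot at $q_k$ is $2\beta_k$. Consequently,

$$
T(c)=2\pi j+m\pi. \tag{6}
$$

*2) Its winding numbers.* Let $\Sigma_k$ be the sector spanned by the $k$th arc, $\Delta_k$ the triangle $c_kq_kc_{k+1}$, and $H_k$ the part of $\mathcal K$ on the right of the $k$th chord. When oriented boundaries are added, the straight segments cancel. This gives, almost everywhere,

$$
\operatorname{wind}(c,\cdot)=j\mathbf 1_{\mathcal K}+\sum_k\bigl(\mathbf 1_{\Sigma_k}+\mathbf 1_{\Delta_k}-\mathbf 1_{H_k}\bigr). \tag{7}
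$$

We claim that $H_k\subseteq\Sigma_k\cup\Delta_k\cup\Sigma_{k+1}$. For $\xi\in H_k$, convexity gives

$$
\|\xi-c_k\|+\|\xi-c_{k+1}\|\le h<2a.
$$

Suppose that $c_k$ is the nearer endpoint; the other case is symmetric. Then $\|\xi-c_k\|<a$, and the direction of $\xi-c_k$ lies in $[\delta_{k-1},\delta_k]$. If this direction is at most $\delta_k-\beta_k$, then $\xi\in\Sigma_k$. Otherwise $\xi\in\Delta_k$, because $\xi$ lies on the same side of the chord's perpendicular bisector as $c_k$. This proves the claim.

The caps $H_{k-1}$ and $H_k$ have disjoint interiors, so almost no point of a sector is used twice in this covering. The sum in (7) is therefore nonnegative almost everywhere. Winding numbers are locally constant off $c$, so they are at least $j$ on $S$ and nonnegative on $\mathcal W$.

*3) The inequality.* All indices are nonnegative, so (2) and (6) yield

$$
j|S|\le j+\frac m2\le j+\frac{jL}4+\frac12.
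$$

Divide by $j$, let $j\to\infty$, and then let $L\to\operatorname{per}(S)$. This proves (3).

*4) Sharpness.* Now let $h>2$, choose $a\in(1,h/2)$, and put $p_i=(ih,0)$ for $1\le i\le n$. In coordinates $(x,y)$ centered at a nearest $p_i$, define

$$
\sigma=\operatorname{sgn}(y)\min\Bigl\{\frac{|y|}{\sqrt{x^2+y^2}},\frac{h/2-|x|}{a}\Bigr\},\qquad
X=(-1)^i\begin{bmatrix}\operatorname{sgn}(x)\sqrt{1-\sigma^2}\\ \sigma\end{bmatrix}.
$$

To the left of $p_1$ and to the right of $p_n$, omit the second entry of the minimum.

The field is radial for $|x|\le h/2-a$, and adjacent definitions agree at $|x|=h/2$. It is locally Lipschitz away from the $p_i$, each of which has index one. By (1), its curvature is almost everywhere $0$ or $\pm1/a$.

To smooth it, take a locally finite partition of unity $\{\zeta_l\}$ subordinate to small discs in the punctured plane, and replace each local angle $\vartheta$ by $\sum_l\zeta_l(\vartheta*\omega_l)$, where the $\omega_l$ are mollifiers. The new gradient is

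$$
\sum_l\zeta_l(\nabla\vartheta*\omega_l)+\sum_l(\vartheta*\omega_l-\vartheta)\nabla\zeta_l.
$$

Since $\vartheta$ is locally Lipschitz, sufficiently narrow mollifiers make the new curvature differ from an average of the old one by less than $1-1/a$. Multiplying the resulting unit field by $\prod_i\|\xi-p_i\|^2$ gives the required C2VF. ∎

## Appendix B: Proofs for Section IV

### 1. Proof of Lemma 2

*1) A cut inequality.* Let $\omega_R$ be a fixed smooth probability density supported in the unit disc, rescaled to radius $R$. Put $\mu=\sum_p\omega_R(\cdot-p)$. We claim that every compact convex set $\mathcal K$ satisfies

$$
\int_{\mathcal K}\mu\le\frac{\operatorname{per}(\mathcal K)}{4+\epsilon/2}. \tag{8}
$$

Let $S$ consist of the points $p$ for which $B(p,R)$ meets $\mathcal K$. If $|S|\le1$, the isoperimetric inequality bounds the integral by

$$
\min\{1,C\operatorname{area}(\mathcal K)/R^2\}\le C\operatorname{per}(\mathcal K)/R,
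$$

which suffices for large $R$. If $|S|\ge2$, then $2D\le\operatorname{per}(S)\le\operatorname{per}(\mathcal K)+2\pi R$. For $D$ large in terms of $R$ and $\epsilon$, (5) gives

$$
|S|\le1+\frac{\operatorname{per}(S)}{4+\epsilon}\le\frac{\operatorname{per}(S)-2\pi R}{4+\epsilon/2}.
$$

This proves (8).

*2) A bounded flow.* Taking the convex hull of a bounded connected open set with smooth boundary does not increase its boundary length. Apply (8) to the hulls of the components of the regular superlevel sets of $|f|$, for $f\in C_c^\infty(\mathbb R^2)$. The coarea formula gives

$$
\Bigl|\int f\mu\Bigr|\le\frac1{4+\epsilon/2}\int\|\nabla f\|.
$$

By the Hahn–Banach theorem, the functional $\nabla f\mapsto-\int f\mu$ is represented by a measurable field $Q$ with $\|Q\|\le1/(4+\epsilon/2)$ and $\operatorname{div}Q=\mu$. This is the duality of [11].

Set $k=2\pi E(Q*\omega_R)$ and $k_1=2\pi/(4+\epsilon/2)<k_0$. Then $\|k\|\le k_1$ and $\|\nabla k\|\le C/R$. The curl of $k$ is supported in the discs $B(p,2R)$ and has integral $2\pi$ on each. Outside these discs, $k=\nabla\phi_0$ for a smooth $\mathbb S^1$-valued function $\phi_0$.

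*3) Gluing.* Consider an annulus $s_0\le s\le s_0e^\Lambda$ in this exterior region, where $s$ is its radial coordinate, $s_0\ge R$ and $\Lambda\ge1$. Let $\phi_1$ have the same degree as $\phi_0$ on it, with $\|\nabla\phi_1\|\le k_1$ and $\|\nabla^2\phi_1\|\le C/R$.

The difference $\phi_1-\phi_0$ has a real lift $f$ with $|f|\le\pi$ at one point of the inner circle. Hence $|f|\le Cs$. Let $\zeta$ be $b(\Lambda^{-1}\log(s/s_0))$ or one minus this function. The interpolant $\phi=\phi_0+\zeta f$ has gradient

$$
\nabla\phi=(1-\zeta)\nabla\phi_0+\zeta\nabla\phi_1+f\nabla\zeta.
$$

Since $\|\nabla\zeta\|\le C/(\Lambda s)$ and $\|\nabla^2\zeta\|\le C/s^2$, we obtain $\|\nabla\phi\|\le k_1+C/\Lambda$ and $\|\nabla^2\phi\|\le C/R$.

Fix $\Lambda$ so that $k_1+C/\Lambda\le k_0$, and require $D>4Re^\Lambda$. Around each $p$, use $s_0=2R$ to join $\phi_0$ to $\angle(\xi-p)+\pi$ on the inside. Then use an annulus centered at the origin, enclosing all previous annuli and with $s_0\ge NR$, to join $\phi_0$ to $N\angle\xi$ on the outside. Its outer radius is $R_\infty$. ∎

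### 2. Proof of Proposition 2

Choose $\kappa_0\in(2k_0/\pi,1)$; in particular, $\kappa_0>1/2$. The mean of $|k^\top d(u)|$ over $u$ is $2\|k\|/\pi$. Thus, for a small $\sigma>0$, the function

$$
g(k,u)=\kappa_0^{-1}\sqrt{(k^\top d(u))^2+\sigma^2}
$$

has mean $\bar g(k)<1$ whenever $\|k\|\le k_0$. With $\beta=b(4\|k\|-1)$, put

$$
w(k,u)=\beta+(1-\beta)\bigl(g(k,u)+1-\bar g(k)\bigr).
$$

This function is smooth, positive and $\pi$-periodic in $u$, with mean one. It satisfies $w\ge|k^\top d(u)|/\kappa_0$, because $\beta\ne0$ only for $\|k\|<1/2$. It equals one for $\|k\|\le1/4$.

Let $\Theta(k,\cdot)$ be the inverse of $\theta\mapsto\int_0^\theta w(k,u)\,du$. Then

$$
\partial_\phi\Theta=1/w(k,\Theta)>0,\qquad \Theta(k,\phi+\pi)=\Theta(k,\phi)+\pi,
$$

and $\Theta(k,\phi)=\phi$ for $\|k\|\le1/4$. By periodicity, $\partial_k\Theta$ is bounded in terms of $\epsilon$.

Define $X_\lambda=d(\Theta(\nabla\phi,\phi+\lambda))$ outside the discs $B(p,R)$, and $X_\lambda=d(\phi+\lambda)$ inside them. For $R\ge4$, these definitions join smoothly and give properties 1 and 2. Outside the discs, (1) yields

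$$
|\kappa_{X_\lambda}|\le\frac{|\nabla\phi^\top d(\Theta)|}{w(\nabla\phi,\Theta)}+\|\nabla^2\phi\|\,\|\partial_k\Theta\|\le\kappa_0+\frac{C_\epsilon}{R},
$$

where $C_\epsilon$ depends only on $\epsilon$. The right side is less than one for large $R$. ∎

### 3. Proof of Theorem 2

For one target, use $\chi_0$. Otherwise assume $\epsilon\le1$, put $N=|\mathcal P|$, and take the family of Proposition 2 with $R>r$.

Call a closed orbit of any $X_\lambda$ a *loop*, and let $\mathcal L$ be the union of all loops. The circles of radius at most $2R$ about each $p$ are loops. The next lemma is a saddle-free instance of the continuation theory in [12], [13].

**Lemma 3.** The following statements hold.

1. Distinct loops are disjoint, and each encloses exactly one point of $\mathcal P$.
2. The set $\mathcal L$ is open. There is a smooth $\lambda_*:\mathcal L\to\mathbb S^1$ such that the loop through $\xi$ is a counterclockwise orbit of $X_{\lambda_*(\xi)}$.
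3. If a uniformly bounded family of loops accumulates at $\xi\notin\mathcal P$, then $\xi\in\mathcal L$.
4. The interior of each loop, with its point of $\mathcal P$ removed, lies in $\mathcal L$.

*Proof:* If $\lambda'-\lambda\notin\pi\mathbb Z$, then $X_{\lambda'}$ crosses a loop of $X_\lambda$ in only one direction, so none of its closed orbits meets that loop. If $\lambda'-\lambda\in\pi\mathbb Z$, the two fields have the same orbits. Every point of $\mathcal P$ has index one, and statement 1 follows.

Near a point of a loop of length $\ell_0$, consider the normal displacement after one circuit as a function of the initial point and $\lambda$. By the variational equation, its $\lambda$-derivative at the loop is

$$
\int_0^{\ell_0}\exp\Bigl(\int_s^{\ell_0}\operatorname{div}X_\lambda\Bigr)\,\partial_\lambda\angle X_\lambda\,ds>0.
$$

The implicit function theorem gives a loop through each nearby point, with a smoothly varying parameter. Counterclockwise orientation determines this parameter uniquely modulo $2\pi$. This proves statement 2.

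For statement 3, take points $\xi_i\to\xi$ on the given loops, with $\lambda_*(\xi_i)\to\lambda$ after passing to a subsequence. We may assume that $\xi$, and hence these loops, lie outside the discs $B(p,2R)$. By continuous dependence, the $X_\lambda$-orbit of $\xi$ stays in a compact set without singular points. By the Poincaré–Bendixson theorem it approaches a loop, and so contains a point $\xi'\in\mathcal L$. This point is also a limit of points on the chosen loops, so $\lambda_*(\xi')=\lambda$. The orbit through $\xi'$ and $\xi$ is therefore closed.

Finally, $\mathcal L$ meets the punctured interior of a loop in a nonempty, open and relatively closed set. Connectedness gives statement 4. ∎

**Lemma 4.** For almost every $\lambda\in(-\pi/2,\pi/2)$, the field $X_\lambda$ has finitely many closed orbits, and $\nabla\lambda_*\ne0$ on them. Every forward orbit tends to a point of $\mathcal P$, tends to a closed orbit, or ends in one of $N-1$ outward rays.

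*Proof:* For these parameters, each $p$ is a sink that attracts $B(p,2R)$. We first study the field near infinity.

In polar coordinates $(s,\varphi)$ with $s\ge R_\infty$, put $u=(N-1)\varphi+\lambda$. Then

$$
\dot s=\cos u,\qquad s\dot\varphi=\sin u,
$$

and $I=s^{1-N}\sin u$ is conserved. The set $I=0$ consists of $N-1$ inward rays and $N-1$ outward rays, labeled by the value of $u/\pi$ modulo $2(N-1)$. On any other orbit segment in this region, $s^{N-1}\le1/|I|$ and $u$ moves monotonically at a rate bounded away from zero. Such a segment returns to $s=R_\infty$. The entry points of excursions of unbounded height therefore accumulate at the foot of an inward ray.

Next, call an orbit containing both an inward and an outward ray a *connection*. Suppose that the same labeled pair is connected for two parameters $\lambda<\lambda'$ in $(-\pi/2,\pi/2)$. The first connection separates the plane, and $X_{\lambda'}$ crosses it only from right to left. The rays for $\lambda'$ are those for $\lambda$ rotated clockwise by less than their angular spacing. Hence the second connection starts on the left of the first and ends on its right, which is impossible. Only finitely many parameters thus have connections, and we discard them.

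Suppose that a forward orbit is unbounded and contains no outward ray. Its $\omega$-limit set contains the foot $y$ of an inward ray, and hence the orbit of $y$. A planar $\omega$-limit set meets each transversal arc at most once. Since the orbit of $y$ is not closed, $\omega(y)$ contains no regular point. It contains no sink either, because a sink would capture the original orbit. Hence the orbit of $y$ tends to infinity and is a connection, a contradiction. The Poincaré–Bendixson theorem now gives the stated alternatives.

In particular, the orbit of each inward foot tends to a sink or spirals onto a closed orbit. Nearby orbits do the same and are not closed. Thus closed orbits cannot make excursions of unbounded height, and they are uniformly bounded.

Their union is $\lambda_*^{-1}\{\lambda,\lambda+\pi\}$. It avoids the discs $B(p,2R)$ and is compact by Lemma 3. By Sard's theorem, both values are regular for almost every $\lambda$. The union is then a compact one-dimensional manifold, which has finitely many components. ∎

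Fix a parameter $\lambda_0$ given by Lemma 4. We complete the proof in three steps.

*1) Removal of attracting cycles.* If no closed orbit of $X_{\lambda_0}$ encloses $p$, put $U_p=B(p,2R)$ and make no change there.

Otherwise, let $\Gamma$ be the outermost such orbit. Set $\varsigma=1$ and $\tau=\lambda_*$ if $\Gamma$ is counterclockwise. Set $\varsigma=-1$ and $\tau=\lambda_*+\pi$ if it is clockwise. Then $\tau=\lambda_0$ on $\Gamma$, and $X_\lambda$ crosses a loop inward exactly when $\varsigma(\lambda-\tau)\in(0,\pi)$ modulo $2\pi$.

Since $\nabla\tau\ne0$ on $\Gamma$, the function $\ell=|\tau-\lambda_0|$ labels the loops in a thin outer collar. For small $\delta>0$, let $U_p$ be the region bounded by the loop $\ell=\delta$. Using Lemma 3, define

$$
\lambda(\xi)=\begin{cases}\tau+\varsigma\delta,&\text{inside }\Gamma,\\ \lambda_0+b(\ell/\delta)\,(\tau-\lambda_0+\varsigma\delta),&\text{on the collar }0\le\ell\le\delta.\end{cases}
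$$

The regions $U_p$ are disjoint by Lemma 3. Put $\lambda(\xi)=\lambda_0$ elsewhere, and let $Y(\xi)=X_{\lambda(\xi)}(\xi)$. This field is smooth off $\mathcal P$.

In each modified region, $\nabla\lambda$ is normal to the loops and bounded independently of $\delta$. Also $|\lambda-\tau|\le\delta$, so $Y$ makes an angle $O(\delta)$ with the loops. Therefore

$$
\kappa_Y=\kappa_{X_\lambda}+(\partial_\lambda\angle X_\lambda)\,Y^\top\nabla\lambda=\kappa_{X_\lambda}+O(\delta).
$$

For small $\delta$, we have $|\kappa_Y|<1$ outside the discs $B(p,R)$.

*2) Convergence.* Inside $\Gamma$, the field $Y$ crosses every loop inward. On the collar,

$$
\varsigma(\lambda-\tau)=b(\ell/\delta)\,\delta\pm\bigl(1-b(\ell/\delta)\bigr)\ell,
$$

with one fixed sign.

With the plus sign, every loop in $U_p$ is crossed inward. The region is forward invariant and has no closed orbit, so all its orbits tend to the sink $p$.

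With the minus sign, the expression decreases strictly from $\delta$ to $-\delta$. Exactly one loop in $U_p$ remains an orbit of $Y$. Orbits inside it tend to $p$, while orbits outside it leave $U_p$ and cannot return.

Outside the regions $U_p$, we have $Y=X_{\lambda_0}$. All sinks and closed orbits of $X_{\lambda_0}$ lie in their interiors. By Lemma 4, an exterior orbit either ends in an outward ray or enters some $U_p$. It can enter only an unmodified region or one with the plus sign, and it then tends to $p$. Thus every orbit of $Y$ tends to $\mathcal P$, except for $N-1$ escaping orbits and at most $N$ closed ones.

*3) Insertion of the FT-C2VF.* On $B(p,2R)\setminus\{p\}$, the field $Y$ points inward and has a constant tangential component $c_p\in(-1,1)$. For $s=\|\xi-p\|\in[R,2R]$, replace it by the unit field with tangential component

$$
\psi(s)=\beta(s)\psi_\tau(s/r)+(1-\beta(s))c_p,\qquad \beta(s)=b(s/R-1),
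$$

and radial component $-\sqrt{1-\psi^2}<0$. By (1), its curvature is

$$
\frac\psi s+\psi'=\beta\kappa_{\chi_0}+(1-\beta)\frac{c_p}s+\beta'(\psi_\tau-c_p).
$$

Its magnitude is at most $1/r+C/R<1$ for large $R$. For $s\le R$, use the direction of $\chi_0(\xi-p)$.

Finally, multiply by a function that is smooth and positive off $\mathcal P$, equals $2s$ on each $B(p,R)$, and equals one outside the discs $B(p,2R)$. The resulting field has properties 1 and 2. Each nonexceptional trajectory enters some $B(p,R)$ in finite time, and the facts in Section II-B give property 3. ∎

## Appendix C: Proofs for Section V

### 1. Proof of Theorem 3

The upper bound is (4). For the lower bound, fix $\epsilon\in(0,1]$ and take $D\ge3$ from Theorem 2. Choose an integer $M$ with $h=(4+\epsilon)M\ge D$. Choose a convex polygon $\mathcal K'$ in the interior of $\mathcal K$ with $\operatorname{per}(\mathcal K')\ge\operatorname{per}(\mathcal K)-\epsilon$.

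For $1\le j\le M$, let $C_j$ be the convex curve at distance $jD$ outside $t\mathcal K'$. Place points at spacing $h$ along its straight sides. Delete a number of points near the corners, bounded independently of $t$, so that all remaining points on $C_j$ are at least $h$ apart. For large $t$, their union $\mathcal P$ is $D$-separated, its target circles lie in $t\mathcal K$, and

$$
|\mathcal P|=\frac{t\operatorname{per}(\mathcal K')}{4+\epsilon}-O(1).
$$

To check (5), let $S\subseteq\mathcal P$ be nonempty, and let $m$ be the largest number of its points on one curve. If $m=1$, then $S$ has diameter at least $D(|S|-1)$, which suffices. If $m\ge2$, those $m$ points lie on the boundary of their own convex hull. Hence

$$
\operatorname{per}(S)\ge mh\ge(4+\epsilon)|S|.
$$

Theorem 2 therefore applies. Let $t\to\infty$ and then $\epsilon\to0$. ∎

### 2. Proof of Corollary 2

We use the known Cheeger constant of the unit square: the minimum ratio of perimeter to area among its subsets is $2+\sqrt\pi$, and a convex set attains it [16]. Put $h=cn$.

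For a nonempty subset $S$ of the grid, Pick's formula gives

$$
|S|-1\le\frac{\operatorname{area}(\operatorname{conv}S)}{h^2}+\frac{\operatorname{per}(S)}{2h}\le\frac{\operatorname{per}(S)}h\Bigl(\frac{n-1}{2+\sqrt\pi}+\frac12\Bigr).
$$

The same bounds hold for collinear sets. If $c>c_*$, then (5) holds with a fixed $\epsilon>0$ for all large $n$. Since $h\to\infty$, Theorem 2 applies.

Conversely, let $A$ be the area of the minimizing convex set. Its dilation by $(n-1)h$ contains $An^2+O(n)$ grid points and has perimeter $(2+\sqrt\pi)A(n-1)h$. If the grid is served, Corollary 1 requires

$$
(2+\sqrt\pi)Acn^2\ge4An^2-O(n).
$$

This fails for all large $n$ when $c<c_*$. ∎
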